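# Deals in Thin and Thick Markets: The Limits of Preferred Deals

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preferred deals sell impressions to advertisers along a priority list. Mirrokni and Nazerzadeh proved that they earn a constant fraction of the expected highest valuation when each valuation is a common value plus a private signal, all independent and nonnegative. We determine how far this guarantee can be improved in their model when the fraction $\alpha$ of the same benchmark earned by the second-price auction, without reserve, is near 0 or near 1.

Optimal deals lose at most a fraction $\sqrt\alpha$ of the benchmark, and a two-buyer example loses at least $\sqrt\alpha-2\alpha$. When $\alpha\ge1-\delta$ and $\delta\to0$, the worst-case loss is $\delta^{1-1/e+o(1)}$ for independent valuations, but $(1+o(1))/\ln(1/\delta)$ with a common value. We also give a common-value instance on which no sequence of deals earns 72% of the benchmark, although 74.5% is always attainable under independence.

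## 1. INTRODUCTION

A publisher can auction each impression, or it can sign contracts with advertisers in advance. Under a *preferred deal*, an advertiser inspects the impressions that higher-priority advertisers have declined and must buy an agreed fraction of them at a fixed price. The publisher can then collect the buyers' entire surplus. The drawback is cherry-picking: an early buyer may take an impression that a later one values more.

Mirrokni and Nazerzadeh [10] asked whether these contracts are close to optimal. Their Auction-Adjusted Greedy algorithm earns half of the expected highest valuation when valuations are independent, and one third when they share an additive common value. These constants ignore how much competition there is. Yet the case for deals is strongest in *thin* markets, where the second-highest bid is far below the highest. In *thick* markets the two bids are close, and deals must compete with a nearly optimal auction.

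In this paper, we measure competition by the *auction share* $\alpha$, the fraction of the benchmark earned by the second-price auction without reserve. The *loss* is the fraction of the benchmark that the best sequence of deals fails to earn. Table 1 summarizes our bounds.

| Market | Independent valuations | Additive common value |
|---|---|---|
| Thin: $\alpha\le\delta$ | $(1+o(1))\sqrt\delta$ | $(1+o(1))\sqrt\delta$ |
| Thick: $\alpha\ge1-\delta$ | $\delta^{1-1/e+o(1)}$ | $(1+o(1))/\ln(1/\delta)$ |

**Table 1:** Worst-case loss as $\delta\to0$, over any number of buyers. Each entry is both an upper and a lower bound.

In Section 3, we show that the loss never exceeds $\sqrt\alpha$. So whenever the auction performs very badly, deals are nearly optimal. Section 4 treats thick markets with independent valuations.

In Section 5, we show that a common value, which leaves the leading term unchanged in thin markets, turns a polynomial rate into a logarithmic one in thick markets. It also lowers the best unconditional guarantee below 0.72. Some gap between the two cases studied in [10] is therefore unavoidable, whichever algorithm designs the deals.

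### Related Work

Three strands of research are closest to ours.

**Order selection.** With independent valuations, designing deals is equivalent to optimal stopping with a free choice of order. No ratio above $\Gamma\approx0.745$ can be guaranteed, even for identical distributions [5, 8]. Peng and Tang [11] recently proved that $\Gamma$ is always attainable. Identical buyers are thus the worst case for the unconditional ratio. We show that they are not the worst case in thin markets.

**Common values.** Immorlica, Singla and Waggoner [6] study stopping under linear correlations. We use their idea that suitable thresholds remain safe when values increase. For an additive common value, Correa et al. [1] analyze rules that use one threshold and always accept the last item. They prove a guarantee of 0.41, which carries over to deals, and show that such rules cannot reach 0.475 in a fixed order. Our examples apply to all orders and all personalized thresholds.

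**Refined prophet inequalities.** Kennedy [7] compares the stopping value in a fixed order with the sum of the top order statistics. Loiseau et al. [9] refine prophet inequalities using the relative variance of the maximum. Closest to Section 4 is an inequality of Hill [4]: if independent variables in $[0,1]$ have expected maximum $1-d$, then every order has stopping value at least $1-\sqrt d$. Kertz [8] describes the exact trade-off for identical distributions. Our Lemma 5 shows that choosing the order improves Hill's exponent from $1/2$ to $1-1/e$ for arbitrary independent variables.

## 2. SETTING & PRELIMINARIES

There are $n\ge2$ buyers. Buyer $i$ values an impression at $v_i=\eta+\nu_i$. The common value $\eta$ and the signals $\nu_1,\dots,\nu_n$ are mutually independent, nonnegative and bounded. Valuations are *independent* if $\eta=0$. We write $v_{(1)}\ge v_{(2)}$ for the two highest valuations. All revenues are per impression.

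### 2.1 Preferred Deals

A deal specifies a price $\rho_i$ and a minimum fraction $\mu_i$ of the offered impressions that buyer $i$ must purchase. As in [10], she responds by buying when $v_i$ reaches a threshold $\theta_i$. A sequence of deals thus induces a *list*: a priority order together with thresholds in $[0,\infty]$. The impression goes to the first buyer with $v_i\ge\theta_i$.

The *value* of a list is the expected valuation of the purchaser, counting an unsold impression as 0. Buyers will not agree to pay more than this in total. The seller collects exactly this amount by setting $\rho_i=\mathrm E[v_i\mid i\text{ buys}]$ and choosing $\mu_i$ to match $\theta_i$; see [10, Eq. (1)]. We let $D$ be the supremum of the values of all lists. A random list, drawn independently of the valuations, has expected value at most $D$.

Given an order, let $\sigma_1,\dots,\sigma_n$ be the buyers from *lowest* to highest priority, and define
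$$V_0=0,\qquad V_k=\mathrm E[\max\{\nu_{\sigma_k},V_{k-1}\}].\tag{1}$$

**Lemma 1.** *The thresholds $\theta_{\sigma_k}=V_{k-1}$ give a list of value at least $V_n$. If $\eta=0$, no list with this order has higher value.*

*Proof.* Condition on $\eta$. Suppose that the lowest $k-1$ buyers yield at least $V_{k-1}$ from an impression that reaches them. Then the lowest $k$ yield at least $\mathrm E[\max\{v_{\sigma_k},V_{k-1}\}\mid\eta]\ge V_k$. The second claim is standard backward induction. $\square$

We allow atoms, which [10] excludes, but our examples do not depend on them. Adding independent noise $\xi_i\ge0$ to each signal has the same effect on purchases as lowering each threshold by $\xi_i$. It therefore raises $D$, $\mathrm E[v_{(1)}]$ and $\mathrm E[v_{(2)}]$ by at most $\mathrm E[\max_i\xi_i]$, which can be made arbitrarily small.

### 2.2 Benchmark and Auction Share

The benchmark is $W=\mathrm E[v_{(1)}]$, which we assume is positive. The second-price auction without reserve earns $A=\mathrm E[v_{(2)}]$. We set
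$$\alpha=A/W,\qquad \text{loss}=1-D/W.$$

We first note that the algorithm of [10] need not benefit from a thin market. At each step, it gives the chosen buyer the fraction of the remaining impressions that she would win in an auction among the remaining buyers.

**Proposition 1 (Greedy in Thin Markets).** *There are instances with independent valuations on which $\alpha\to0$ and Auction-Adjusted Greedy earns at most $(\frac12+o(1))W$.*

*Proof.* Let $v_i=B_i+\xi_i$. Here the $B_i$ are i.i.d. Bernoulli with mean $n^{-2}$, and the $\xi_i$ are i.i.d. atomless noise with $\mathrm E[\max_i\xi_i]\le n^{-2}$. Then $W=(1+o(1))/n$ and $A=O(n^{-2})$.

By symmetry, when $k$ buyers remain, the chosen one buys a fraction $1/k$ of what she sees. She is therefore reached with probability $k/n$. The revenue is at most $n^{-2}+\sum_{k=1}^n (k/n)n^{-2}=(\frac12+o(1))/n$. $\square$

## 3. THIN MARKETS

**Theorem 1 (Square-Root Bound).** *Every instance, with or without a common value, has loss at most $\sqrt\alpha$. That is,*
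$$D\ge W-\sqrt{AW}.$$
*For every $\delta\in(0,1)$, some instance with two independent buyers has $\alpha\le\delta$ and loss at least $\sqrt\delta-2\delta$.*

The guarantee exceeds 0.41 when $\alpha\le0.34$, and it exceeds $\Gamma$ when $\alpha\le0.06$. It is achieved by one of $n+1$ explicit lists. The first ranks the buyers by the welfare they would receive in an auction run on the signals alone. Each of the others reverses this ranking and then moves one buyer to the bottom.

In Appendix A, we bound the first list's loss by a sum with one term per buyer. We then multiply buyer $i$'s term by a bound for the list that has $i$ at the bottom. Only products involving two distinct buyers appear, and these can be charged to the second-highest bid.

**The example.** Let $q=\sqrt\delta$. Buyer 1 has valuation $q+(1-q)/\epsilon$ with probability $\epsilon$, and $q$ otherwise. Buyer 2 has valuation 1 with probability $q$, and 0 otherwise. Their means are 1 and $q$.

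By Lemma 1, the two orders have optimal values $\mathrm E[\max\{v_1,q\}]=1$ and $\mathrm E[\max\{v_2,1\}]=1$. Hence $D=1$. As $\epsilon\to0$, we have $A\to q^2$ and $W\to1+q-q^2$. The limiting auction share is below $q^2$, and the limiting loss is
$$\frac{q-q^2}{1+q-q^2}>q-2q^2.$$

The asymmetry matters. For i.i.d. valuations, the loss is at most $\sqrt{2\alpha/3}$; see the end of Appendix A.

## 4. THICK MARKETS WITH INDEPENDENT VALUATIONS

**Theorem 2 (The Exponent $1-1/e$).** *Every instance with independent valuations has loss at most $(1-\alpha)^{1-1/e}$. There is a constant $c>0$ such that, for all sufficiently small $\delta$, some instance with i.i.d. valuations has $\alpha\ge1-\delta$ and loss at least*
$$c\left(\frac{\delta}{\ln^2(1/\delta)}\right)^{1-1/e}.$$

We prove the theorem in Appendix B. When the two highest bids are close, the highest bid is concentrated around $W$. We build the list from the bottom in random order and track the logarithm of the gap between its value and $W$. The expectation of this logarithm obeys a linear differential inequality, which produces the exponent.

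On the instances in the second part, the auction loses at most $\delta$. Every sequence of deals loses more, by a factor that is unbounded as $\delta\to0$.

## 5. CHERRY-PICKING ON THE COMMON VALUE

With a common value, a buyer may clear her threshold because the impression is good for everyone. A threshold separates high signals from low ones only for a narrow range of $\eta$. The seller must therefore spread the buyers over many ranges, while an auction uses all of them at every value of $\eta$.

**Theorem 3 (Logarithmic Rate).** *Let $L(\delta)$ be the supremum of the loss over all instances with $\alpha\ge1-\delta$, allowing a common value and any number of buyers. As $\delta\to0$,*
$$L(\delta)=\frac{1+o(1)}{\ln(1/\delta)}.$$
*The lower bound holds even for i.i.d. signals in $\{0,1\}$.*

*Proof of the lower bound.* Let $K$ be a large integer. Take $n=K^2$ buyers with signals in $\{0,1\}$ and $\Pr[\nu_i=0]=e^{-1/K}$. Let
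$$\Pr[\eta=k]=\frac{Z}{K(k+1)},\qquad k=0,\dots,K-1,$$
where $Z$ is the normalizing constant. Then $\mathrm E[\eta+1]=Z\ge1$. The probability that fewer than two signals equal 1 is at most $ne^{-(n-1)/K}\le2K^2e^{-K}$. Hence
$$Z-2K^2e^{-K}\le A\le W\le Z.\tag{2}$$

Fix a list, and let $n_k$ be the number of thresholds in $(k,k+1]$. Suppose $\eta=k$. Buyers with thresholds above $k+1$ never buy. The first buyer with threshold at most $k$, if there is one, buys whenever she is reached.

With probability at least $e^{-(n_k+1)/K}$, this buyer and the $n_k$ buyers with thresholds in $(k,k+1]$ all have signal 0. The impression then yields at most $k$. By the AM–GM inequality, $\sum_kn_k\le K^2$, and Stirling's formula, the value of the list falls short of $Z$ by at least
$$\frac ZK\sum_{k=0}^{K-1}\frac{e^{-(n_k+1)/K}}{k+1}\ \ge\ Z\left(\frac{e^{-(K+1)}}{K!}\right)^{1/K}=(1-o(1))\frac ZK.$$

By (2), the loss is at least $(1-o(1))/K$, and $\alpha\ge1-2K^2e^{-K}$. The least $K$ with $2K^2e^{-K}\le\delta$ is $(1+o(1))\ln(1/\delta)$. $\square$

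We prove the matching upper bound in Appendix C. The seller divides the buyers into groups and makes each group responsible for a range of common values. Within a group, thresholds are drawn at random and offered in decreasing order. The main step is an identity, Eq. (5). It shows that the number of thresholds needed depends on the signal distributions only through the probabilities of a high signal.

Adding rare, very large signals to this type of example separates the two models without any condition on $\alpha$.

**Theorem 4 (Separation).** *There is an instance with a common value and i.i.d. signals on which $D<0.72\,W$.*

The proof is in Appendix D. It follows that the guarantee $\Gamma$ of [11] does not extend to deals with a common value.

## 6. CONCLUSION

In the model of [10], optimal deals approach the benchmark when competition is very weak and when it is very strong. We found the worst-case rate in each case and showed that a common value slows convergence sharply in thick markets.

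Three gaps remain. The two bounds in Theorem 2 differ by a polylogarithmic factor. We have not determined the best unconditional ratio with a common value, which lies between 0.41 [1] and 0.72. Finally, we do not know the exact loss at intermediate auction shares. The data in [10] have shares of 18% to 33%, where Theorem 1 guarantees only about 43% to 58%. Our bounds therefore do not explain the roughly 90% observed there.

## APPENDIX

## A. PROOF OF THEOREM 1

The example was analyzed in Section 3, so it remains to prove the inequality. First assume $\eta=0$. Let $i^*$ be a buyer with the highest valuation, with ties broken uniformly at random. Define
$$w_i=\mathrm E[v_i\mathbf 1(i^*=i)],\qquad Q_i(x)=\Pr[v_i>x,\ i^*=i],\qquad f_i(t)=\int_0^tQ_i(x)\,dx.$$
Then $\sum_iw_i=W$ and $w_i-f_i(t)=\mathrm E[(v_i-t)^+\mathbf 1(i^*=i)]$.

**Lemma 2.** *Fix an order, and let $t_i$ be the sum of $w_j$ over the buyers ranked below $i$. Then $W-V_n\le\sum_if_i(t_i)$.*

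*Proof.* Let $U_k$ be the sum of $w_j-f_j(t_j)$ over the lowest $k$ buyers. We show $V_k\ge U_k$ by induction. For $i=\sigma_k$ we have $U_{k-1}\le t_i$, so
$$V_k\ge\mathrm E[\max\{v_i,U_{k-1}\}]\ge U_{k-1}+\mathrm E[(v_i-t_i)^+]\ge U_k.\qquad\square$$

**Lemma 3.** *Let $a_{ij}=\int_0^\infty Q_i(x)Q_j(x)\,dx$.*

*(a) $\sum_{i<j}a_{ij}\le A$.*

*(b) If $x,x',y,y'\ge0$, $x+x'\le W$ and $y+y'\le W$, then $f_i(x)f_j(y')+f_i(x')f_j(y)\le Wa_{ij}$.*

*Proof.* (a) Fix $x$, and let $c_j$ be the probability that $v_i>x$ for some $i<j$. The sequence $c_j$ is nondecreasing, and $\sum_{i<j}Q_i(x)\le c_j$ for each $j$. On the event $v_{(1)}>x$, let $J$ be the largest index with $v_J>x$. Then $i^*\le J$, so
$$\sum_{i<j}Q_i(x)Q_j(x)\le\mathrm E[c_{i^*}\mathbf 1(v_{(1)}>x)]\le\sum_jc_j\Pr[J=j]=\Pr[v_{(2)}>x].$$
The equality holds because the event $J=j$ depends only on $v_j,\dots,v_n$. Now integrate over $x$.

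(b) Both sides are bilinear in $(Q_i,Q_j)$. Each of these functions is nonincreasing and is a nonnegative mixture of indicators $\mathbf 1_{[0,r)}$. So it suffices to treat $Q_i=\mathbf 1_{[0,r)}$ and $Q_j=\mathbf 1_{[0,s)}$. The left side is then at most $r(y+y')$ and also at most $s(x+x')$. The right side is $W\min\{r,s\}$. $\square$

We can now prove the theorem. Number the buyers so that $w_1\le\dots\le w_n$. Order $0$ ranks them $1,2,\dots,n$ from the bottom, so that $t_j=\sum_{k<j}w_k$.

For $i\ge1$, order $i$ has buyer $i$ at the bottom, followed by the others in decreasing order of index. In this order, the total weight below a buyer $j\ne i$ is
$$t^i_j=\sum_{k>j}w_k+w_i\mathbf 1(i<j).$$
Because the weights are sorted,
$$t_j+t_j^i=W-w_j+w_i\mathbf 1(i<j)\le W.\tag{3}$$

Let $R\ge0$ be $W$ minus the largest $V_n$ among these $n+1$ orders. Lemma 2 gives $R\le\sum_if_i(t_i)$. Since $f_i(0)=0$, it also gives $R\le\sum_{j\ne i}f_j(t^i_j)$ for every $i$. By (3) and Lemma 3,
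$$
\begin{aligned}
R^2&\le\sum_if_i(t_i)\sum_{j\ne i}f_j(t_j^i)\\
&=\sum_{i<j}\Big(f_i(t_i)f_j(t^i_j)+f_i(t^j_i)f_j(t_j)\Big)\le W\sum_{i<j}a_{ij}\le WA.
\end{aligned}
$$

For a general $\eta$, let $W_\nu$ and $A_\nu$ be the expected highest and second-highest signals. Then $W=\mathrm E[\eta]+W_\nu$ and $A=\mathrm E[\eta]+A_\nu$. Lemma 1 and the Cauchy–Schwarz inequality give
$$W-D\le\mathrm E[\eta]+\sqrt{A_\nu W_\nu}\le\sqrt{AW}.\qquad\square$$

**Identical buyers.** For i.i.d. valuations, every $Q_i$ equals the same function $Q$, and $t_j=(j-1)W/n$. Let $N(x)$ be the number of $j$ with $t_j>x$, so that $\int N^2=W(n-1)(2n-1)/6$. Lemma 3(a) gives $\binom n2\int Q^2\le A$. By Lemma 2 and Cauchy–Schwarz,
$$(W-D)^2\le\Big(\int NQ\Big)^2\le\frac{2n-1}{3n}AW\le\frac23AW.$$

## B. PROOF OF THEOREM 2

**Lemma 4.** *For independent valuations, $\mathrm E[(W-v_{(1)})^+]\le W-A$.*

*Proof.* Let $F_i$ be the distribution function of $v_i$, and let $F=\prod_iF_i$. Exactly one valuation exceeds $x$ with probability at least $F(x)\sum_i(1-F_i(x))\ge F(x)(1-F(x))$. If $v'$ is an independent copy of $v_{(1)}$, then
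$$W-A\ge\int_0^\infty F(1-F)\,dx=\mathrm E[(v'-v_{(1)})^+]\ge\mathrm E[(W-v_{(1)})^+].$$
The last step is Jensen's inequality. $\square$

The next proof compares a random order with the same order after one buyer is deleted, as in the analysis of online matching in [2].

**Lemma 5.** *Let $Y_1,\dots,Y_n\in[0,1]$ be independent, and let $d=\mathrm E[\min_iY_i]$. For an order $\sigma$, put $c_0=1$ and $c_k=\mathrm E[\min\{Y_{\sigma_k},c_{k-1}\}]$. Some order has $c_n\le d^{1-1/e}$.*

*Proof.* We may replace $Y_i$ by $\max\{Y_i,\epsilon\}$ and let $\epsilon\to0$ at the end. All logarithms below are then bounded. Define
$$h_j(c)=-\ln\mathrm E[\min\{Y_j/c,1\}].$$
This function is nondecreasing in $c$. Adding buyer $j$ when the current value is $c$ lowers $\ln c$ by $h_j(c)$. By independence,
$$\exp\Big(-\sum_jh_j(c)\Big)=\mathrm E\Big[\prod_j\min\{Y_j/c,1\}\Big]\le\frac dc.\tag{4}$$

Give the buyers independent uniform times $u_j\in[0,1]$, and add them in increasing order of time. Let $c(t)$ be the value of the recursion after the buyers with $u_j<t$ have been added. Let $c^{-j}(t)$ be the same quantity with buyer $j$ omitted.

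Each update map $c\mapsto\mathrm E[\min\{Y_i,c\}]$ is nondecreasing and is at most $c$. Hence $c(t)\le c^{-j}(t)$. Moreover,
$$-\ln c(t)=\sum_j\mathbf 1(u_j<t)\,h_j(c^{-j}(u_j)),$$
and the process $c^{-j}$ is independent of $u_j$. Thus $\phi(t)=\mathrm E[\ln(c(t)/d)]$ satisfies
$$\phi(t)=\phi(0)-\int_0^t\sum_j\mathrm E[h_j(c^{-j}(s))]\,ds.$$

By monotonicity and (4), almost everywhere
$$\phi'(t)\le-\mathrm E\Big[\sum_jh_j(c(t))\Big]\le-\phi(t).$$
So $\phi(1)\le\phi(0)/e=\ln(1/d)/e$, and some order has $c_n/d\le d^{-1/e}$. $\square$

**Upper bound.** Take $Y_i=(1-v_i/W)^+$. Lemma 4 gives $d\le1-\alpha$. Induction on (1) gives $1-V_k/W\le c_k$ for every order. Lemmas 1 and 5 now bound the loss by $(1-\alpha)^{1-1/e}$.

**Lower bound.** Let $\epsilon=e^{-n}$ and $v_i=1-Y_i$. The $Y_i\in[\epsilon,1]$ are i.i.d., with $\Pr[Y_i\ge y]=(\epsilon/y)^{1/n}$ for $\epsilon\le y\le1$.

Here $c_k=1-V_k$ lies in $[\epsilon,1]$, and $D=1-c_n$ by Lemma 1. Since $c_k\ge c_{k-1}\Pr[Y_1\ge c_{k-1}]$, we have
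$$\ln(c_k/\epsilon)\ge(1-1/n)\ln(c_{k-1}/\epsilon).$$
Hence $\ln(c_n/\epsilon)\ge n(1-1/n)^n\ge(n-1)/e$, which gives
$$1-D\ge e^{-1/e}\,e^{-(1-1/e)n}.$$

The second-smallest $Y_i$ exceeds $y$ only if some $n-1$ of them do. Therefore
$$1-A\le\epsilon+\int_\epsilon^1n(\epsilon/y)^{1-1/n}\,dy\le(1+en^2)e^{-n}\le3n^2e^{-n}.$$
Since $A\le W\le1$, we have $\alpha\ge1-3n^2e^{-n}$, and the loss is at least $A-D=\Omega(e^{-(1-1/e)n})$. The least $n$ with $3n^2e^{-n}\le\delta$ satisfies $e^{-n}=\Theta(\delta/\ln^2(1/\delta))$. $\square$

## C. PROOF OF THE UPPER BOUND IN THEOREM 3

Fix a level $b>0$, and put
$$X=\eta+b,\qquad Y_i=(b-\nu_i)^+,\qquad p_i=\Pr[Y_i=0].$$
Define the *shortfall* of an impression to be $Y_i$ if buyer $i$ purchases it, and $X$ if it is unsold. The impression always yields at least $X$ minus its shortfall. We first show how one group of buyers can cover a range of values of $X$.

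**Lemma 6.** *Let $\epsilon>0$ and $0<\kappa<\frac12$. Let $S$ be a set of $m$ buyers with $P=\sum_{i\in S}p_i\ge1/\kappa$. There is a function $H_S\ge0$ on $(0,\infty)$ with*
$$\int_0^\infty H_S=\frac1\epsilon\Big(\frac1P-\frac1m\Big)$$
*and the following property. Let $J=[x,x')$, where $0\le x<x'\le\infty$, satisfy $\int_JH_S\le1-2\kappa$. Then some random list on $S$ has all thresholds at least $x$ and, conditional on any $X\in J$, expected shortfall at most*
$$\Big(\frac{\epsilon}{1-\kappa}+e^{-\kappa P}\Big)X.$$

*Proof.* **The function $H_S$.** Let $N(y)=\sum_{i\in S}\Pr[Y_i\le y]$. For $y\ge0$, define
$$I(y)=\int_0^yN(s)\,ds,\qquad g(y)=\frac{\sum_{i\in S}\mathrm E[Y_i\mathbf 1(Y_i\le y)]}{N(y)}=y-\frac{I(y)}{N(y)}.$$
The function $I$ is an increasing bijection of $[0,\infty)$. The value $g(y)$ is the mean of the uniform mixture of the $Y_i$, conditioned on being at most $y$. So $g$ is nonnegative, bounded and nondecreasing.

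For $z>0$, let
$$\ell(z)=\int_0^\infty g\big(I^{-1}(s/z)\big)e^{-s}\,ds=\int_0^\infty g(y)\,zN(y)e^{-zI(y)}\,dy,$$
and let $\ell(0)=\sup g$. The first expression shows that $\ell$ is nonincreasing and continuous at 0. The second shows that it is continuous for $z>0$. By Tonelli's theorem,
$$\int_0^\infty\ell(z)\,dz=\int_0^\infty\frac{yN(y)-I(y)}{I(y)^2}\,dy=\Big[-\frac y{I(y)}\Big]_{0+}^{\infty}=\frac1P-\frac1m.\tag{5}$$

Let $H(\theta)=H_S(\theta)$ be the length of the interval $\{z>0:\ell(z)>\epsilon\theta\}$. Then $H$ is nonincreasing and $\ell(H(\theta))\le\epsilon\theta$. By (5), it has the stated integral.

**The list.** Put $\gamma=1-\kappa$. Consider the distribution that has density $H/\gamma$ on $J$ and places its remaining mass at $x$. This remaining mass is at least $1-(1-2\kappa)/\gamma\ge\kappa$.

Write this distribution as the law of $\theta(u)$, where $u$ is uniform on $(0,1)$ and $\theta(\cdot)$ is nonincreasing. Each buyer in $S$ independently draws a uniform $u_i$ and receives the threshold $\theta(u_i)$. A smaller $u_i$ means a higher priority.

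**The shortfall.** Fix $X\in J$, and let $y(u)=X-\theta(u)$. Call buyer $i$ *eligible* if $Y_i\le y(u_i)$. We have $v_i\ge X-Y_i$, with equality when $Y_i>0$. So an eligible buyer purchases if she is reached, and an ineligible buyer can purchase only when $Y_i=0$.

The shortfall is therefore at most the $Y_i$ of the first eligible buyer, or at most $X$ if there is none. A buyer with threshold $x$ and $Y_i=0$ is eligible. Hence there is no eligible buyer with probability at most $\prod_i(1-\kappa p_i)\le e^{-\kappa P}$.

Let $B_i(u)=\int_0^u\Pr[Y_i\le y(s)]\,ds$ and $B=\sum_{i\in S}B_i$. Since $N(y)\ge1/\kappa$ for $y\ge0$, we have $B_i\le\kappa B$. The probability that no buyer $j\ne i$ is eligible with $u_j<u$ is thus
$$\prod_{j\ne i}(1-B_j(u))\le e^{-\gamma B(u)}.$$
The expected contribution of the first eligible buyer is then at most
$$\int_{\{u:\,y(u)\ge0\}}g(y(u))\,B'(u)\,e^{-\gamma B(u)}\,du.\tag{6}$$

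Suppose $y(u)\ge0$. All thresholds in $(\theta(u),X]$ correspond to draws smaller than $u$, and $H$ is nonincreasing. Hence
$$\gamma B(u)\ge\int_{\theta(u)}^XN(X-\theta)H(\theta)\,d\theta\ge H(X)\,I(y(u)).$$

If $H(X)>0$, this gives $g(y(u))\le g\big(I^{-1}(\gamma B(u)/H(X))\big)$. The substitution $s=\gamma B(u)$ then bounds (6) by $\ell(H(X))/\gamma$. If $H(X)=0$, the same bound follows from $g\le\ell(0)$. In both cases, (6) is at most $\epsilon X/\gamma$. $\square$

**Lemma 7.** *If $\Pr[\max_i\nu_i<b]\le e^{-\lambda}$, then*
$$D\ge\Big(1-\frac{1+o(1)}\lambda\Big)\big(\mathrm E[\eta]+b\big),$$
*where the $o(1)$ term depends only on $\lambda$ and vanishes as $\lambda\to\infty$.*

*Proof.* Let $r_i=-\ln(1-p_i)$, so that $\sum_ir_i\ge\lambda$. If some $r_i\ge\ln\lambda$, sell every impression to buyer $i$. The expected shortfall is at most $b/\lambda$, and we are done. So assume that every $r_i<\ln\lambda$, and set $\kappa=\lambda^{-1/4}$.

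**Forming groups.** Sort the buyers by $r_i$. Cut them into consecutive groups whose sums of $r_i$ lie in $[\sqrt\lambda,\sqrt\lambda+\ln\lambda)$, leaving out a remainder with sum below $\sqrt\lambda$. This gives at least $(1-o(1))\sqrt\lambda$ groups.

Call a group *good* if its largest $r_i$ is at most $\kappa$, or is at most $1+\kappa$ times its smallest. At most one group has members on both sides of $\kappa$. Across any other group that is not good, $r_i$ grows by a factor above $1+\kappa$ within $[\kappa,\ln\lambda]$. So only $O(\kappa^{-1}\ln\lambda)=o(\sqrt\lambda)$ groups are not good. Keep $K=(1-o(1))\sqrt\lambda$ good groups.

Since $p_i\ge r_i/(1+r_i)$, each group has $P\ge\sqrt\lambda/(1+\ln\lambda)$. For large $\lambda$, this gives $P\ge1/\kappa$ and $e^{-\kappa P}=o(1/\lambda)$. Each good group also satisfies
$$\frac1P-\frac1m\le\frac{1+\kappa}{\sqrt\lambda}.$$
Indeed, if all its $r_i$ are at most $\kappa$, then $P\ge\sqrt\lambda/(1+\kappa)$. Otherwise, let $r$ be its smallest $r_i$. Then $mr\ge\sqrt\lambda/(1+\kappa)$, and $P\ge m(1-e^{-r})$ gives $\frac1P-\frac1m\le\frac1{m(e^r-1)}\le\frac1{mr}$.

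Apply Lemma 6 with
$$\epsilon=\frac{1+\kappa}{(1-2\kappa)K\sqrt\lambda}=\frac{1+o(1)}\lambda.$$
Each of the $K$ groups then has $\int_0^\infty H_S\le K(1-2\kappa)$.

**Assigning ranges.** We divide $[0,\infty)$ by a moving-knife procedure, as in [3]. Start at $x_0=0$. After $k$ steps, we maintain that every unassigned group has $\int_{x_k}^\infty H_S\le(K-k)(1-2\kappa)$.

If this integral is at most $1-2\kappa$ for some unassigned group, give that group $[x_k,\infty)$ and stop. Otherwise, each unassigned group marks a point at which its integral from $x_k$ equals $1-2\kappa$. The group with the rightmost mark, $x_{k+1}$, receives $[x_k,x_{k+1})$. This preserves the invariant, so the procedure stops by $k=K-1$.

Concatenate the lists from Lemma 6, giving higher priority to groups whose intervals lie further right. All unused buyers get threshold $\infty$.

Given $X$, let $S$ be the group whose interval contains it. Earlier groups have thresholds above $X$, so a sale to one of them has zero shortfall. Later groups see only impressions that $S$ leaves unsold, and a sale to them has shortfall $Y_i\le X$. The shortfall is thus at most what it would be with $S$ alone. By Lemma 6, its conditional expectation is at most $(1+o(1))X/\lambda$. $\square$

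We can now finish the proof. Suppose $\alpha\ge1-\delta$. Put $T=\ln(1/\delta)$, $M=\mathrm E[\max_i\nu_i]$ and $b=M-W/T^2$. Then $\mathrm E[\eta]+b=(1-T^{-2})W$.

If $b\le0$, selling everything to one buyer yields at least $\mathrm E[\eta]\ge(1-T^{-2})W$, which suffices.

Otherwise, apply Lemma 4 to the signals. The common value cancels in $W-A$, so $\mathrm E[(M-\max_i\nu_i)^+]\le\delta W$. Markov's inequality gives $\Pr[\max_i\nu_i<b]\le\delta T^2$. Lemma 7 with $\lambda=T-2\ln T$ now bounds the loss by $(1+o(1))/T$. $\square$

## D. PROOF OF THEOREM 4

Each of the $n$ signals equals 1 with probability $\frac3{2n}$, equals $n$ with probability $\frac3{4n^2}$, and is 0 otherwise. The common value equals $k=0,1,2,3$ with probabilities $\pi_k=0.6,\ 0.25,\ 0.1,\ 0.05$, so $\mathrm E[\eta]=0.6$. As $n\to\infty$,
$$W\to0.6+0.75+(1-e^{-3/2})>2.126.$$

Fix a list, and let $s_k$ be the fraction of buyers with thresholds in $(k,k+1]$. Conditional on $\eta=k$, we bound the expected signal of the purchaser in three parts.

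- At most $n(1-s_0-\dots-s_k)$ buyers have thresholds above $k+1$. They can buy only with signal $n$, so each contributes at most $\frac3{4n}$.
- The $j$th buyer with threshold in $(k,k+1]$ is reached with probability at most $(1-\frac3{2n})^{j-1}$. Her mean signal is $\frac9{4n}$. These buyers together contribute at most $\frac32(1-e^{-3s_k/2})+o(1)$.
- Among the buyers with thresholds at most $k$, only the first can be reached. She contributes at most $\frac9{4n}$.

The error terms are uniform over lists. Average over $k$, add the nonnegative quantity $0.05(1-\sum_{k=0}^3s_k)$, and write $z_k=3s_k/2$. The value of the list is then at most
$$1.4+\sum_{k=0}^3\Big(a_k(1-e^{-z_k})-b_kz_k\Big)+o(1),$$
where $a_k=\frac32\pi_k$ and $b_k=\frac12\Pr[\eta\ge k]+\frac1{30}$.

Maximizing over $z_k$ bounds the $k$th term by $a_k-b_k-b_k\ln(a_k/b_k)$:

| $k$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $a_k$ | $9/10$ | $3/8$ | $3/20$ | $3/40$ |
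| $b_k$ | $8/15$ | $7/30$ | $13/120$ | $7/120$ |
| Upper bound | $0.088$ | $0.031$ | $0.007$ | $0.003$ |

Thus $D\le1.529+o(1)$. Since $0.72\times2.126>1.530$, we have $D<0.72\,W$ for large $n$. $\square$

## E. REFERENCES

[1] J. Correa, M. Fichtl, R. Jlibene, R. Laraki, V. Livanos, K. Schewior, and V. Verdugo. Threshold dynamics and correlated prophet inequalities. arXiv:2607.09887, 2026.

[2] N. R. Devanur, K. Jain, and R. D. Kleinberg. Randomized primal-dual analysis of RANKING for online bipartite matching. In *ACM-SIAM Symposium on Discrete Algorithms (SODA)*, 2013.

[3] L. E. Dubins and E. H. Spanier. How to cut a cake fairly. *American Mathematical Monthly*, 68(1):1–17, 1961.

[4] T. P. Hill. Prophet inequalities and order selection in optimal stopping problems. *Proceedings of the American Mathematical Society*, 88(1):131–137, 1983.

[5] T. P. Hill and R. P. Kertz. Comparisons of stop rule and supremum expectations of i.i.d. random variables. *Annals of Probability*, 10(2):336–345, 1982.

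[6] N. Immorlica, S. Singla, and B. Waggoner. Prophet inequalities with linear correlations and augmentations. arXiv:2001.10600, 2020.

[7] D. P. Kennedy. Optimal stopping of independent random variables and maximizing prophets. *Annals of Probability*, 13(2):566–571, 1985.

[8] R. P. Kertz. Stop rule and supremum expectations of i.i.d. random variables: A complete comparison by conjugate duality. *Journal of Multivariate Analysis*, 19(1):88–112, 1986.

[9] P. Loiseau et al. Kernel methods for refined prophet inequalities. arXiv:2608.08662, 2026.

[10] V. Mirrokni and H. Nazerzadeh. Deals or no deals: Contract design for online advertising. In *International Conference on World Wide Web (WWW)*, pages 7–14, 2017.

[11] B. Peng and Z. G. Tang. Order-selection prophet inequality goes I.I.D. arXiv:2610.34892, 2026.
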